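# Local and Global Optimality in Offline Broadcast Scheduling with an Energy Harvesting Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting transmitter with unlimited storage serves $M$ receivers over a static AWGN broadcast channel. All energy and data arrivals are known, and the completion time is to be minimized. The DuOpt algorithm of Erkal, Ozcelik and Uysal-Biyikoglu optimizes two consecutive epochs at a time. It was stated to be optimal for two users when all data of the weaker user is present at the start, and the general case was left open. We show that it can stop at a suboptimal schedule even under that condition. We then prove three results for any $M$ and arbitrary arrivals.

First, a schedule that spends all its energy and cannot be improved on two consecutive epochs ends by $T^{\rm opt}+V<2T^{\rm opt}$. Here $V$ is the last time, no later than the last harvest, at which a user other than the weakest receives data. The coefficient of $V$ is sharp. Second, if $q$ is the smaller of the numbers of harvests and of data arrivals for such users after time zero, optimality is decided by sets of $\max\{2,2q+1\}$ epochs. This is sharp for every $q\ge1$. Third, a vanishing amount of rate padding makes two-epoch optimization converge to the optimum on every feasible instance. All iterates are feasible, and the error after $k$ sweeps is $O(k^{-\alpha})$ for any chosen $\alpha\in(0,1)$, with an instance-dependent constant.

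## I. Introduction

In offline energy-efficient scheduling, a transmitter that knows its future packet arrivals chooses rates so as to trade delay against energy [1]. For multiuser channels, the FlowRight algorithm [2] does this by repeatedly optimizing two consecutive inter-arrival intervals, called *epochs*. Yang and Ulukus [3] considered energy that also arrives over time, and minimized the completion time of a single link. The broadcast version, with all data present at the start, was solved in [4] through cut-off power levels and in [5] by adapting FlowRight.

Erkal, Ozcelik and Uysal-Biyikoglu [6] allowed both energy and data to arrive over time on a two-user broadcast channel, and extended FlowRight to an algorithm called DuOpt. Their main theorem [6, Theorem 3] says that DuOpt, started from any feasible schedule, returns the optimum under the *weaker user full buffer condition* (WUFBC). This condition requires all data of the weaker user to be available at time zero. They left open whether DuOpt is optimal, and the optimum unique, in general. The journal version [7] reports uniqueness for two users without WUFBC and compares DuOpt with a penalty method on random instances. We quote statement numbers from [6].

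This paper settles the question about DuOpt. Theorem 3 of [6] is false as stated, and Section VII gives a counterexample with three epochs and integer data. The following results replace it for the AWGN channel, with any number of users and without WUFBC.

1. A sharp additive bound holds for the completion time of every locally optimal schedule that spends all its energy (Theorem 1). In particular, such a schedule is optimal if only the *weakest* user receives data after time zero. The full buffer condition therefore belongs on the stronger users.
2. The worst-case number of epochs that must be examined together to decide optimality is determined exactly (Theorem 2). It is unbounded, even for two users under WUFBC.
3. A padded form of DuOpt still works on two consecutive epochs at a time and converges to the optimum on every feasible instance, at a proved rate (Theorem 4).

Several of the tools are known. The passage from completion time to a convex energy minimization appears in [8], so general convex programming also applies to this problem. We do not claim to be faster than it. Our marginal power functions are a form of the marginal utility description in [9], and the cycle argument comes from generalized network flows [10]. It is well known that coordinate descent can stall on nonsmooth problems [11] and that smoothing [12] is a remedy [13], [14]. Here the smoothed function enters the causality constraints and the horizon changes from sweep to sweep, so we give a direct analysis.

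Section II states the problem and Section III describes locally optimal policies. Sections IV–VI contain the three results. The lemmas are proved in the Appendix.

## II. System Model

There are $M\ge2$ users. Let $0<n_1<\dots<n_M$ be their noise variances divided by their channel gains, and put $n_0=0$. User $M$ is the weakest. The rate unit is chosen so that user $j$, served alone with power $P$, gets rate $\ln(1+P/n_j)$. The least power that supports a rate vector $\mathbf r\ge0$ is

$$g(\mathbf r)=\sum_{j=1}^M(n_j-n_{j-1})\left(e^{r_j+\dots+r_M}-1\right).\tag{1}$$

This function is increasing, vanishes at zero and has a positive definite Hessian. With $|\mathbf r|=\sum_jr_j$,

$$n_1(e^{|\mathbf r|}-1)\le g(\mathbf r)\le n_M(e^{|\mathbf r|}-1).\tag{2}$$

Energy and data arrive at finitely many instants $0=t_0<t_1<\cdots$ and can be stored without limit. Epoch $i$ is $[t_{i-1},t_i)$, and the final epoch is unbounded. Let $E_i$ and $\mathbf B_i$ be the energy and the data vector received at $t_0,\dots,t_{i-1}$ together, and let $E$ and $\mathbf B\ne0$ be the totals. The clock starts at the first harvest, so $E_1>0$.

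By Jensen's inequality, rates may be taken constant within epochs. A *schedule* consists of a completion time $T\in(t_{N-1},t_N]$ and vectors $\mathbf r_i=(r_{ji})_j\ge0$ for $i\le N$. Put $\xi_i=\min\{t_i,T\}-t_{i-1}$ and

$$P_i=g(\mathbf r_i),\qquad \mathbf X_i=\sum_{l\le i}\xi_l\mathbf r_l,\qquad Z_i=\sum_{l\le i}\xi_lP_l .$$

**Problem 1 (Completion time minimization).** Minimize $T$ subject to

$$Z_i\le E_i,\quad \mathbf X_i\le\mathbf B_i\quad(1\le i\le N),\qquad \mathbf X_N=\mathbf B.$$

We assume that the problem is feasible. Limits and midpoints of schedules are taken in $T$ and the amounts $\xi_i\mathbf r_i$, with a missing epoch carrying amount zero. By (2), a feasible schedule sends at most

$$\Delta\ln\bigl(1+E/(n_1\Delta)\bigr)\tag{3}$$

units of data in an interval of length $\Delta$. A vanishing epoch therefore carries vanishing data. Hence the feasible schedules with bounded $T$ form a compact set, and the minimum $T^{\rm opt}$ is attained.

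**Lemma 1 (Slowing down).** *For each feasible schedule there is $\kappa>0$ with the following property. For every $T'>T$ there is a feasible schedule ending at $T'$ with $Z_i'\le E_i-\kappa(1-T/T')$ for all its epochs. Its rates are bounded by the largest rate of the given schedule, and it tends to that schedule as $T'\to T$.*

**Definition 1.** A set $S$ of epochs of a feasible schedule is *improvable* if some feasible schedule with the same $T$, and the same rates outside $S$, uses less total energy. A feasible schedule is *stable* if $Z_N=E_N$ and no pair $\{i,i+1\}$ is improvable.

DuOpt has two local routines. One minimizes the energy used by a consecutive pair, and the other minimizes the time in which the pair's data is sent with the pair's energy. For a pair that carries data, either routine makes progress exactly when the other does: saved energy can be spent to finish early, and an early finish can be slowed down to save energy. Thus stability expresses that no energy is left and that DuOpt's local routines have nothing to gain.

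Call $t_i>0$ a *strong arrival* if one of the users $1,\dots,M-1$ receives data at $t_i$. The results use three parameters of the instance:

- $K$ is the number of harvests after time zero.
- $A$ is the number of strong arrivals.
- $V$ is the last strong arrival that is not later than the last harvest, with $V=0$ if there is none.

Since data cannot be sent before it arrives, $V<T^{\rm opt}$.

## III. Structure of a Locally Optimal Policy

Fix a feasible schedule. User $j$ is *active* in epoch $i$ if $r_{ji}>0$. Let $w_i$ be the largest active index, with $w_i=0$ in a silent epoch.

For $1\le i<N$, energy is *blocked* at $t_i$ if $Z_i=E_i$ and a harvest occurs at $t_i$. User $j$ is blocked at $t_i$ if $X_{ji}=B_{ji}$ and data for $j$ arrives at $t_i$. For epochs $a<b$, "blocked between $a$ and $b$" means blocked at one of $t_a,\dots,t_{b-1}$.

Let $m_i$ be the continuous function on $[0,\infty)$ with $m_i(0)=0$, slope $e^{r_{ji}+\dots+r_{Mi}}$ on $(n_{j-1},n_j)$, and slope $1$ beyond $n_M$. It is concave. The ratio of its left and right slopes at $n_j$ is $e^{r_{ji}}$, so its corners correspond to the active users. From (1),

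$$m_i(n_j)=\partial_jg(\mathbf r_i)\le P_i+n_j,\quad\text{with equality for }j\ge w_i.\tag{4}$$

**Definition 2.** Positive weights $(\lambda_i)_{i\in S}$ are a *certificate* for $S$ if the functions $f_i=\lambda_im_i$ satisfy the following for all $a<b$ in $S$.

- **(C1)** $\lambda_a\ge\lambda_b$, with equality unless energy is blocked between $a$ and $b$.
- **(C2)** $f_a(n_j)\le f_b(n_j)$ if $j$ is active in $a$.
- **(C3)** $f_b(n_j)\le f_a(n_j)$ if $j$ is active in $b$ and is not blocked between $a$ and $b$.

These conditions consist of inequalities $\rho\lambda_u\le\lambda_v$. Represent each by an arc $u\to v$ of *gain* $\rho$. Taking logarithms gives a system of difference constraints. Hence $S$ has no certificate exactly when it contains a *bad cycle*, meaning a simple directed cycle whose gains have product greater than one.

**Lemma 2.** *(a) If $S$ has a certificate, every other feasible schedule with the same $T$ and the same rates outside $S$ uses strictly more energy.*

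*(b) If $S$ has no certificate, it is improvable. Moreover, one fixed transfer of data within $S$ is feasible, and saves energy bounded away from zero, for all feasible schedules close enough to the given one.*

**Corollary 1.** *A feasible schedule is optimal if and only if $Z_N=E_N$ and $\{1,\dots,N\}$ has a certificate. The optimal schedule is unique.*

*Proof.* Spare energy allows the last epoch to be shortened, so both conditions are necessary. Conversely, a faster schedule could be slowed down to end at $T$ using less than $E_N$, contrary to Lemma 2(a). Two optimal schedules both use $E_N$, so they coincide by Lemma 2(a). ∎

The next lemma is where the form of the broadcast channel matters.

**Lemma 3.** *Let $(\lambda_a,\lambda_b)$ be a certificate for a pair $a<b$.*

*(i) We have $m_a\le m_b$ and $P_a\le P_b$. Also $f_a\le f_b$ on $[0,n_{w_a}]$, and everywhere if $\lambda_a=\lambda_b$.*

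*(ii) Let $j$ be active in $b$ and not blocked between $a$ and $b$. If $j\le w_a$ or $\lambda_a=\lambda_b$, then $j$ is active in $a$ and $f_a(n_j)=f_b(n_j)$.*

*(iii) Suppose no user active in $b$ is blocked between $a$ and $b$. Then $f_b\le f_a$ everywhere, with equality on $[0,n_{w_a}]$. Also $\mathbf r_b\ge\mathbf r_a$, with equality if $\lambda_a=\lambda_b$.*

A certificate for $S$ defines *prices* for $a\in S$:

$$\mu_{ja}=\min\{f_b(n_j): b\in S,\ \text{and } b\ge a\text{ or $j$ is not blocked between $b$ and $a$}\}.\tag{5}$$

The price $\mu_{ja}$ is nondecreasing in $a$ and rises only across a block of user $j$. It is at most $f_a(n_j)$, with equality when $j$ is active in $a$. Consequently $\mathbf r_a$ is the unique maximizer over $\mathbf r\ge0$ of

$$L_a(\mathbf r)=\boldsymbol\mu_a\cdot\mathbf r-\lambda_ag(\mathbf r).$$

For any two allocations on $N$ epochs, and any $\boldsymbol\mu_i$ and $\lambda_i$, summation by parts gives

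$$\begin{aligned}\sum_{i\le N}\bigl[\xi_i'L_i(\mathbf r_i')-\xi_iL_i(\mathbf r_i)\bigr]={}&\boldsymbol\mu_N\cdot(\mathbf X_N'-\mathbf X_N)+\sum_{i<N}(\boldsymbol\mu_{i+1}-\boldsymbol\mu_i)\cdot(\mathbf X_i-\mathbf X_i')\\&+\lambda_N(Z_N-Z_N')+\sum_{i<N}(\lambda_i-\lambda_{i+1})(Z_i-Z_i').\end{aligned}\tag{6}$$

## IV. Completion Time of a Stable Schedule

**Theorem 1.** *(a) Every stable schedule satisfies*

$$T\le T^{\rm opt}+V<2T^{\rm opt}.$$

*In particular, it is optimal if $V=0$.*

*(b) For every two-user channel and every $\epsilon>0$, there is an instance satisfying WUFBC, with $V=1$, that has a stable schedule with $T\ge T^{\rm opt}+(1-\epsilon)V$.*

*Proof of (a).* Scale the certificates of consecutive pairs so that they agree on shared epochs. This gives weights $\lambda_1\ge\dots\ge\lambda_N>0$ satisfying (C1). Let the optimum have $H\le N$ epochs, and define $p$ by $t_{p-1}=V$. Then $p\le H$.

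*Step 1: the weights certify $\{p,\dots,H\}$.* Let $t_{\ell-1}\ge V$ be the last harvest. There is no strong arrival at $t_i$ for $p\le i<\ell$, and $\lambda_i=\lambda_{i+1}$ for $i\ge\ell$. By Lemma 3(iii),

$$p\le i<\ell\ \text{ and }\ w_{i+1}<M\quad\Longrightarrow\quad f_{i+1}\le f_i\ \text{ and }\ w_{i+1}\ge w_i.\tag{7}$$

So $w_i$ is nondecreasing over the epochs of the schedule with $p\le i\le\ell$.

Let $p\le a<b\le H$. If $j$ is active in $a$, then for each $i$ with $a\le i<b$ either $j\le w_i$ or $\lambda_i=\lambda_{i+1}$. Lemma 3(i) gives $f_i(n_j)\le f_{i+1}(n_j)$, and (C2) follows.

Now let $j$ be active in $b$ and not blocked between $a$ and $b$. If $j$ is active throughout $a+1,\dots,b$, then (C3) follows from the consecutive pairs. Otherwise let $i>a$ be the last epoch before $b$ in which $j$ is inactive. The consecutive pairs give $f_b(n_j)\le f_i(n_j)$. Lemma 3(ii) for $\{i,i+1\}$ forces $w_i<j$ and $\lambda_i>\lambda_{i+1}$. Hence $i<\ell$ and $w_{a+1},\dots,w_i<M$. By (7), $f_i\le f_a$, which proves (C3).

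*Step 2: truncation.* No data arrives at $t_i$ for $i\ge H$. For these $i$, Lemma 3(iii) gives $\mathbf r_{i+1}\ge\mathbf r_i$, with equality unless energy is blocked at $t_i$.

Replace the schedule after $t_{H-1}$ by a single epoch with rate $\mathbf r_H$ and length $T-t_{H-1}$. The resulting allocation has $\mathbf X_H\le\mathbf B$. It also has $Z_H\ge E_H$, because it agrees with the stable schedule until that schedule has spent some $E_i$ with $i\ge H$.

*Step 3: comparison with the optimum.* Take the prices (5) for $S=\{p,\dots,H\}$, and put $\boldsymbol\mu_i=\boldsymbol\mu_p$ for $i<p$. Let $\boldsymbol\pi=\lambda_H\nabla g(\mathbf r_H)$ and

$$\Phi=L_H(\mathbf r_H)=\max_{\mathbf r\ge0}\{\boldsymbol\pi\cdot\mathbf r-\lambda_Hg(\mathbf r)\}.$$

Power is nondecreasing and $Z_H>0$, so $\mathbf r_H\ne0$ and $\Phi>0$.

Apply (6) to the truncated allocation, with primes denoting the optimum. Every term on the right is nonnegative. Since $\mathbf r_i$ maximizes $L_i$ for $i\ge p$,

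$$(T-T^{\rm opt})\,\Phi\le\sum_{i<p}\xi_i\bigl[L_i(\mathbf r_i')-L_i(\mathbf r_i)\bigr].$$

As $\sum_{i<p}\xi_i=V$, it remains to bound each bracket by $\Phi$.

*Step 4: the loss in an early epoch.* Fix $i<p$. By (5) and Lemma 3(i),

$$\lambda_H\nabla g(\mathbf r_i)\le\boldsymbol\mu_p\le\boldsymbol\pi .$$

Convexity and $g(0)=0$ then give $\boldsymbol\mu_p\cdot\mathbf r_i\ge\lambda_HP_i$. Therefore, for $\mathbf r\ge0$,

$$L_i(\mathbf r)-L_i(\mathbf r_i)\le F(\mathbf r):=\boldsymbol\pi\cdot\mathbf r-\lambda_i\bigl(g(\mathbf r)-P_i\bigr)-\lambda_HP_i .$$

If $g(\mathbf r)\ge P_i$, then $F(\mathbf r)\le\boldsymbol\pi\cdot\mathbf r-\lambda_Hg(\mathbf r)\le\Phi$.

Suppose $g(\mathbf r)<P_i$, so that $P_i>0$. For $i\le l\le H$ put

$$u_l=\max_j\frac{f_l(n_j)}{P_i+n_j}.$$

By (4), $u_i=\lambda_i$. For $j\ge w_l\ge1$, the ratio equals $\lambda_l(P_l+n_j)/(P_i+n_j)$, which is nonincreasing in $j$ because $P_l\ge P_i$. The maximum is therefore attained at some $j\le w_l$, and Lemma 3(i) gives $u_l\le u_{l+1}$.

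Thus $\pi_j\ge\lambda_i(P_i+n_j)$ for some $j$. By (4), raising this coordinate of $\mathbf r$ until $g(\mathbf r)=P_i$ does not decrease $F$. So $F(\mathbf r)\le\Phi$ in this case too. ∎

*Proof of (b).* Take three epochs of lengths $1,\xi,\tau$ with rates $(0,0)$, $(R,0)$ and $(R,R/\tau)$. User 2 receives $R$ units of data at time $0$, and user 1 receives $(\xi+\tau)R$ units at time $1$. The harvests are $\xi g(R,0)$ at time $0$ and $\tau g(R,R/\tau)$ at time $1+\xi$.

User 1 is blocked at $t_1$ and energy is blocked at $t_2$. Equal weights certify $\{1,2\}$. The weights $(e^{R/\tau},1)$ make $f_2=f_3$ on $[0,n_2]$, so they certify $\{2,3\}$. Hence the schedule is stable.

Put $G=\ln\bigl((1+1/\xi)n_2/n_1\bigr)$ and let $R>G$. By (2), $|\mathbf r'|=|\mathbf r|-G$ implies $g(\mathbf r')\le\frac{\xi}{1+\xi}g(\mathbf r)$. So the first harvest supports the rates $(0,R-G)$ in epoch 1 and $(R-G,0)$ in epoch 2.

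Send the remaining $R\tau+(1+\xi)G$ units at sum rate $R+R/\tau-G$. As $R\to\infty$, the time needed tends to $\tau^2/(\tau+1)<\tau$, so the second harvest suffices. Therefore

$$\liminf_{R\to\infty}\,(T-T^{\rm opt})\ge\frac{\tau}{\tau+1},$$

and a large $\tau$ proves the claim. ∎

The example can be placed on users $j$ and $M$ for any $j<M$, with no data for the others. Thus, when harvests are arbitrary, the weakest user is the only one that can be allowed later arrivals if stability is always to imply optimality. With $\tau=1$ and $\xi\to0$, the example also shows that the supremum of $T/T^{\rm opt}$ over stable schedules is at least $4/3$.

## V. The Number of Epochs Needed to Decide Optimality

Since consecutive pairs do not suffice, we ask how large the sets must be. They need not consist of consecutive epochs.

**Theorem 2.** *(a) Let $q=\min\{K,A\}$. A feasible schedule with $Z_N=E_N$ is optimal if and only if no set of at most $\max\{2,2q+1\}$ epochs is improvable.*

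*(b) For every two-user channel and every $q\ge1$, there is an instance satisfying WUFBC with $K=A=q$ and the following property. Some suboptimal schedule has $2q+1$ epochs, spends all its energy, and has no improvable proper subset of epochs.*

*Proof of (a).* By Lemma 2 and Corollary 1, it suffices to bound the size $h$ of an inclusion-minimal set $S$ without a certificate. Assume $h\ge3$ and label its elements $1,\dots,h$ in time order. Every proper subset, and in particular every pair, has a certificate.

A *gap* is the set of arrival instants between two consecutive elements of $S$. Call it an *energy gap* if energy is blocked in it, and a *strong gap* if some user $j<M$ is blocked in it.

*Step 1: the last gap is an energy gap, and some user active in $h$ is not blocked in it.* Otherwise equal weights certify $\{h-1,h\}$. This follows from (C1) if the first assertion fails, and from $m_{h-1}\le m_h$ if the second fails.

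Extend a certificate of $S\setminus\{h\}$ by $\lambda_h=\lambda_{h-1}$. For a pair $\{a,h\}$, (C1) is immediate and (C2) follows from $f_{h-1}\le f_h$. Lemma 3(ii) reduces (C3) to the same condition for $\{a,h-1\}$. So $S$ has a certificate, a contradiction.

*Step 2: user $M$ is inactive in each $i$ with $1<i<h$.* Suppose $w_i=M$. Scale certificates of $\{1,\dots,i\}$ and $\{i,\dots,h\}$ to agree at $i$, and let $a<i<b$. Condition (C1) holds for $\{a,b\}$. Lemma 3(i) gives $f_i\le f_b$ on $[0,n_M]$, which yields (C2). Lemma 3(ii) reduces (C3) to the pair $\{a,i\}$. Again $S$ would have a certificate.

*Step 3: the first gap is strong, and $P_i>0$ for $i\ge2$.* Suppose no user active in $2$ is blocked in the first gap. Scale certificates of $\{1,2\}$ and $S\setminus\{1\}$ to agree at $2$.

By Lemma 3(iii), every user active in $1$ is active in $2$ with the same value of $f$. This gives (C2) for all pairs $\{1,b\}$. The inequality $f_2\le f_1$ gives (C3), and (C1) is immediate. This contradiction shows that some user active in $2$ is blocked in the first gap. That user is not $M$, by Step 2. Lemma 3(i) now gives $P_i\ge P_2>0$.

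Steps 1 and 3 show that $q\ge1$, which settles $h=3$. Assume $h\ge4$, and call a pair *rigid* if its certificate is unique up to scaling.

*Step 4: no three elements are pairwise rigid.* By minimality, a bad cycle in $S$ visits every element. A rigid pair has two opposite arcs whose gains have product one, since the largest lower bound on its weight ratio equals the smallest upper bound.

If such a pair were not adjacent on the bad cycle, these arcs would split it into two shorter cycles. The product of their gains would exceed one, so one of them would be bad, contrary to minimality. Thus rigid pairs are adjacent on the cycle. A cycle of length at least four has no three pairwise adjacent vertices.

*Step 5: counting.* The energy gaps cut $S$ into at most $K+1$ groups. Pairs within a group are rigid by (C1), so each group has at most two elements. The last group has one, by Step 1. Hence $h\le2K+1$.

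The strong gaps cut $S$ into at most $A+1$ groups, and the first is $\{1\}$. To obtain $h\le2A+1$, we show that any pair $a<b$ within another group is rigid.

Some user other than $M$ is active in $b$. For $b<h$ this follows from Steps 2 and 3. If only $M$ were active in $h$, Step 1 and Lemma 3(iii) would give $\mathbf r_h\ge\mathbf r_{h-1}$, although a user other than $M$ is active in $h-1$.

Let $j<M$ be the smallest index active in $b$. It is not blocked between $a$ and $b$. Since $f_b$ is linear on $[0,n_j]$, (C3) and concavity give

$$n_jf_b'(0)=f_b(n_j)\le f_a(n_j)\le n_jf_a'(0).$$

As $w_a\ge1$, Lemma 3(i) gives the reverse inequality between these slopes. So $\lambda_am_a'(0)=\lambda_bm_b'(0)$, and the pair is rigid. ∎

*Proof of (b).* Rescale power so that $n_1=1$ and $n_2=1+d$. Put $N=2q+1$ and $\beta=1+d/2$. For $\theta>1$ close to one, define $y$ by

$$\beta\theta^{q-1}(1+d/y)=\theta(1+d).$$

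Then $y\to2+d$ as $\theta\to1$. Take unit epochs with

$$\mathbf r_1=(0,0),\qquad\mathbf r_i=\bigl(\ln(\beta\theta^{i-2}),0\bigr)\ \ (2\le i\le2q),\qquad\mathbf r_N=(\ln y,1).$$

All data of user 2 arrives at time zero. For $l=1,\dots,q$, user 1 receives at $t_{2l-1}$ exactly the data it is sent in epochs $2l$ and $2l+1$. The harvest at $t_{2l-2}$ is exactly the energy used in epochs $2l-1$ and $2l$, and the harvest at $t_{2q}$ is that used in epoch $N$. Thus $K=A=q$. User 1 is blocked at the odd instants, energy is blocked at the positive even instants, and user 2 is never blocked.

Set $\lambda_i=\theta^{-\lfloor(i-1)/2\rfloor}$ for $i<N$, and $\lambda_N=\beta\theta^{q-1}/(ey)$. Then

$$f_i(n_1)=\beta\theta^{\lfloor i/2\rfloor-1}\ \ (i\ge2),\qquad f_1(n_2)=1+d,\qquad f_N(n_2)=\theta(1+d).\tag{8}$$

As $\theta\to1$, we have $\lambda_N\to1/(2e)$ and $f_i(n_2)\to1+3d/2$ for $1<i<N$. So for $\theta$ close to one, every certificate condition holds except $f_N(n_2)\le f_1(n_2)$.

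These weights are forced up to scaling. Condition (C1) fixes the ratio on each pair $\{2l-1,2l\}$, and (C2) and (C3) for user 1 fix it on each pair $\{2l,2l+1\}$. Hence the full set has no certificate, and the schedule is suboptimal.

Now delete one epoch $v$. If $v\in\{1,N\}$, the remaining weights are a certificate. Otherwise multiply $\lambda_1,\dots,\lambda_{v-1}$ by $\theta$. This repairs the violated inequality and preserves the other conditions for user 2.

For $a<v<b$, both energy and user 1 are blocked between $a$ and $b$, and the weights remain nonincreasing. The only condition left is $\theta f_a(n_1)\le f_b(n_1)$ for $a\ge2$. It follows from (8), since $b\ge a+2$. So every proper subset has a certificate. ∎

## VI. The Padded DuOpt Algorithm

By Theorem 2, minimizing energy over sets of any fixed size can stall. In the examples, data of the weaker user must cross an epoch in which that user is inactive. We remove this obstacle by making the marginal cost of an inactive user zero.

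For $\eta\ge0$, define the *padded* power

$$g_\eta(\mathbf r)=g\Bigl(\sqrt{r_1^2+\eta^2},\dots,\sqrt{r_M^2+\eta^2}\Bigr).$$

This amounts to adding dummy bits to each user's stream. The function is convex and nondecreasing in $\eta$. On bounded sets of nonnegative rates, $g\le g_\eta\le g+O(\eta)$. For $\eta>0$ it is smooth, and for $\mathbf r\ge0$,

$$\partial_jg_\eta(\mathbf r)\ge0,\quad\text{with equality exactly when }r_j=0.\tag{9}$$

A schedule is *$\eta$-feasible* if it is feasible with $g_\eta$ in place of $g$. It then remains feasible for every smaller padding. By Lemma 1, any feasible schedule becomes $\eta$-feasible for some $\eta>0$ after it is slowed down.

### Local Optimizations

**Algorithm 1.** The input is a sequence $\eta_1\ge\eta_2\ge\dots\ge0$ and an $\eta_1$-feasible schedule ending at $T_0$. Sweep $k$ works within the $\eta_k$-feasible schedules. With $N$ the current number of epochs, it performs two kinds of step.

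1. *Energy steps.* For $i=1,\dots,N-2$ in turn, minimize the padded energy of epochs $i$ and $i+1$, keeping everything else fixed.
2. *Closing step.* Minimize the completion time, keeping epochs $1,\dots,N-2$ fixed. Call the result $T_k$.

With $\eta_k=0$, this is DuOpt with its switch from energy minimization to time minimization fixed at the last pair. In all cases every iterate is feasible for Problem 1, and $T_k$ is nonincreasing. Hence $N$ is eventually constant, and we consider only sweeps after that point.

Fix $\gamma>1$ and put $D_k=T_{k-1}-T_k$. Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the instance, $T_0$, $\eta_1$ and $\gamma$, but not on $k$ or on $\eta\le\eta_1$. Rates in epochs $i<N$ are bounded by such a constant. Define

$$J_\eta(\mathbf r,\mathbf r')=\tfrac12g_\eta(\mathbf r)+\tfrac12g_\eta(\mathbf r')-g_\eta\bigl(\tfrac12(\mathbf r+\mathbf r')\bigr).$$

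**Lemma 4.** *Suppose an $\eta$-feasible schedule with $T\le T_0$ has slack at least $s$ in each of its last two energy constraints. By changing only its last two epochs, it can be shortened by $cs^\gamma$ and remain $\eta$-feasible.*

**Lemma 5.** *The following hold in sweep $k$, with energy measured by $g_{\eta_k}$.*

*(a) Each energy step saves at most $CD_k^{1/\gamma}$.*

*(b) If a step changes the rate of an epoch $i<N$ from $\mathbf r$ to $\mathbf r'$, then $J_{\eta_k}(\mathbf r,\mathbf r')\le CD_k^{1/\gamma}$.*

*(c) After the closing step, no energy is left and no energy can be saved on the last pair.*

**Lemma 6.** *On bounded sets of nonnegative rates, $J_0(\mathbf r,\mathbf r')\ge c\|\mathbf r-\mathbf r'\|^2$, and for $0<\eta\le\eta_1$,*

$$J_\eta(\mathbf r,\mathbf r')\ge c\,\eta\,\|\nabla g_\eta(\mathbf r)-\nabla g_\eta(\mathbf r')\|^2.$$

We first show that Theorem 1 applies to the limits of the unpadded iteration.

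**Theorem 3.** *If $\eta_k=0$ for all $k$, every limit point of Algorithm 1 is stable. Hence $\lim T_k\le T^{\rm opt}+V$. If $V=0$, the schedules converge to the optimum.*

*Proof.* Since $D_k\to0$, Lemmas 5 and 6 show that the savings and the changes made during a sweep tend to zero. Let a subsequence of end-of-sweep schedules converge to $x$. The schedules met during the sweeps that immediately follow them also converge to $x$. If a pair $\{i,i+1\}$ with $i\le N-2$ were improvable in $x$, Lemma 2 would bound its savings away from zero. So no such pair is improvable.

If $x$ has $N$ epochs, Lemma 5(c), continuity and Lemma 2 show that it leaves no energy and that its last pair is not improvable.

Otherwise $x$ ends at $t_{N-1}$, and all its pairs have been covered. If $x$ left energy, the vanishing data of epoch $N$ could eventually be moved into epoch $N-1$. This contradicts minimality in the closing step.

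Thus $x$ is stable. The remaining claims follow from Theorem 1, compactness and uniqueness. ∎

### Optimality of the padded algorithm for arbitrary arrivals

**Theorem 4.** *Let $0<\alpha<1$ and $\eta_k=\eta_1k^{-\alpha}$ with $\eta_1>0$. For every instance of Problem 1 and every $\eta_1$-feasible initial schedule, Algorithm 1 converges to the optimal schedule, and*

$$T_k-T^{\rm opt}=O(k^{-\alpha}).$$

*The implied constant depends on the instance, the initial schedule, $\eta_1$ and $\alpha$.*

*Proof.* Choose $\gamma>1$ with $\alpha(3\gamma-2)<1$. Fix a sweep $k$, and write $\eta=\eta_k$ and $\delta=\delta_k=T_k-T^{\rm opt}$. We may assume $\delta>0$.

Let $\mathbf r_i$ be the rates at the end of the sweep. Let $\tilde{\mathbf r}_{i+1}$ be the rate of epoch $i+1$ just after the step on $\{i,i+1\}$, so that $\tilde{\mathbf r}_N=\mathbf r_N$. Energies are padded unless stated otherwise.

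*Step 1: each pair supplies multipliers.* Let $\mathbf b$ be the total data of the pair $\{i,i+1\}$ at its step, and let $\mathbf y$ be the part sent in epoch $i$. The step minimizes the pair's energy, subject to the energy constraint at $t_i$, over the box

$$0\le y_j\le\min\{b_j,\;B_{ji}-X_{j,i-1}\}.$$

Later energy constraints hold automatically, because the pair's energy does not increase. By Lemma 5(c), this description also covers $i=N-1$, with the final value of $\xi_N$.

By the Fritz John conditions for a convex program, there is $\theta_i\in[0,1]$ such that the solution minimizes

$$\xi_i\,g_\eta(\mathbf y/\xi_i)+\theta_i\,\xi_{i+1}\,g_\eta\bigl((\mathbf b-\mathbf y)/\xi_{i+1}\bigr)$$

over the box. Moreover $\theta_i=1$ unless $Z_i=E_i$.

The derivative in $y_j$ is $u-v$, where $u=\partial_jg_\eta(\mathbf r_i)$ and $v=\theta_i\partial_jg_\eta(\tilde{\mathbf r}_{i+1})\ge0$. If $u>v$, then $y_j=0$, so $u=0$ by (9), which is impossible. If $u<v$, then $y_j$ is at its upper bound. In that case $v>0$ gives $y_j<b_j$ by (9), so $X_{ji}=B_{ji}$.

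Put $\lambda_1=1$, $\lambda_{i+1}=\theta_i\lambda_i$, and

$$\boldsymbol\mu_i=\lambda_i\nabla g_\eta(\mathbf r_i),\qquad\tilde{\boldsymbol\mu}_{i+1}=\lambda_{i+1}\nabla g_\eta(\tilde{\mathbf r}_{i+1}).$$

We have shown that

$$\tilde{\boldsymbol\mu}_{i+1}\ge\boldsymbol\mu_i,\quad\text{with equality in coordinate $j$ unless }X_{ji}=B_{ji}.\tag{10}$$

Later steps of the sweep do not change $\mathbf X_i$ or $Z_i$. So these tightness conditions hold for the final schedule.

*Step 2: comparison.* Slow the optimum down to end at $T_k$, and denote the result by primes. By Lemma 1, its padded energies satisfy $Z_i'\le E_i-(c\delta-C\eta)$ for all $i$.

Apply (6) with $g_\eta$ in place of $g$. The left side is nonpositive, since $\mathbf r_i$ maximizes $L_i$. The coefficients of the energy terms are nonnegative, sum to one, and vanish unless $Z_i=E_i$. Those terms therefore total at least $c\delta-C\eta$. Also $\mathbf X_N'=\mathbf X_N$, and (10) gives $(\tilde{\boldsymbol\mu}_{i+1}-\boldsymbol\mu_i)\cdot(\mathbf X_i-\mathbf X_i')\ge0$. Hence

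$$c\delta-C\eta\le\sum_{i=2}^{N-1}\|\nabla g_\eta(\mathbf r_i)-\nabla g_\eta(\tilde{\mathbf r}_i)\|\;\|\mathbf X_{i-1}-\mathbf X_{i-1}'\|.\tag{11}$$

*Step 3: the two factors.* By Lemmas 5(b) and 6, the square of the first factor in (11) is at most $CD_k^{1/\gamma}/\eta$.

For the second, both schedules are feasible without padding and end at $T_k$. By Lemma 6, their midpoint has unpadded slack at least $c\max_{i<N}\|\mathbf r_i-\mathbf r_i'\|^2$ in its last two energy constraints. It cannot be shortened by more than $\delta$. Lemma 4 therefore bounds the square of the second factor by $C\delta^{1/\gamma}$. Thus

$$c\delta-C\eta\le C\eta^{-1/2}(D_k\delta)^{1/(2\gamma)}.$$

This also holds for $N\le2$, when the sum in (11) is empty.

*Step 4: the recursion.* For a sufficiently large constant $C_1\ge1$, the inequality $\delta_k\ge C_1\eta_k$ now implies

$$D_k\ge c\,\eta_k^\gamma\,\delta_k^{2\gamma-1}\ge c\,\eta_k^{3\gamma-2}\,\delta_k .$$

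Since $\delta_{k-1}=\delta_k+D_k$, in that case

$$\frac{\delta_k}{\eta_k}\le\frac{\delta_{k-1}}{\eta_{k-1}}\cdot\frac{(k/(k-1))^\alpha}{1+ck^{-\alpha(3\gamma-2)}}.$$

The last factor is at most one for large $k$. So eventually $\delta_k/\eta_k\le\max\{C_1,\delta_{k-1}/\eta_{k-1}\}$, which proves the rate.

Finally, Step 3 gives $\mathbf r_i-\mathbf r_i'\to0$ for $i<N$, and the totals determine the data in the last epoch. The slowed optimum tends to the optimum by Lemma 1, so the iterates do too. ∎

## VII. Numerical Example

Let $(n_1,n_2)=(1,2)$ and measure data in units of $\ln2$, so that $g(r_1,r_2)=2^{r_1+r_2}+2^{r_2}-2$. The weaker user receives 2 units at time 0, and the stronger user receives 8 units at time 1. Harvests of 17 and 32 occur at times 0 and 2. WUFBC holds. The following schedule spends all the energy and ends at $T=3$.

| Epoch | Rates | Power | $(m_i(n_1),m_i(n_2))$ |
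|---|---|---|---|
| $[0,1)$ | $(0,1)$ | 2 | $(2,4)$ |
| $[1,2)$ | $(4,0)$ | 15 | $(16,17)$ |
| $[2,3)$ | $(4,1)$ | 32 | $(32,34)$ |

The weights $(1,1)$ certify the first pair and $(2,1)$ certify the second. So DuOpt, started here, returns this schedule.

However, the rates $(0,2)$ and $(3,0)$ in the first two epochs use only $6+7=13$ units of energy. The remaining 5 units of data can then be sent in time $0.95$, because $0.95\,(2^{5/0.95}-1)<36$. Hence $T^{\rm opt}\le2.95$, contrary to [6, Theorem 3].

The example also locates the error. Power rises at time 1 although neither the battery nor the weaker user's buffer is empty. The exchange used in [6, Lemma 3] to exclude such a rise takes weaker-user data out of the later epoch, and here that epoch carries none.

## VIII. Conclusion

When both energy and data arrive over time, optimizing consecutive epochs need not give an optimal broadcast schedule, even under WUFBC. For the static AWGN channel with unlimited storage, the loss at a stable schedule is at most $V$, and sets of $\max\{2,2q+1\}$ epochs decide optimality. Both bounds are sharp with two users. Vanishing rate padding makes the two-epoch method converge to the optimum for any number of users and all arrival patterns.

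The worst ratio $T/T^{\rm opt}$ over stable schedules lies between $4/3$ and $2$, and its exact value is not determined here. We also do not know whether a variant of the padded algorithm converges geometrically.

## IX. Appendix

### A. Proof of Lemma 1

Put $u=T/T'$ and use the rate $u\mathbf r(ut)$ at time $t$. The data sent by time $t$ is that formerly sent by time $ut$, so data causality holds.

For $\mathbf r\ne0$, the function $g(u\mathbf r)/u$ is a power series in $u$ with nonnegative coefficients. It is therefore convex, and its limit at $u=0$ is $\nabla g(0)\cdot\mathbf r<g(\mathbf r)$. Hence there is $\kappa_0\in(0,1)$ such that

$$g(u\mathbf r)/u\le\bigl(1-\kappa_0(1-u)\bigr)g(\mathbf r)$$

for each of the finitely many rate vectors in the schedule. The energy used by the end of epoch $i$ is then at most $E_i-\kappa_0E_1(1-u)$. Averaging the new rates over each epoch preserves these bounds and gives the required schedule. ∎

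### B. Proof of Lemma 2

(a) Extend the weights and the prices (5) to all epochs, placing each change at an instant where the corresponding resource is blocked. Apply (6) to a different feasible schedule that has the same $T$ and agrees outside $S$. The left side is negative, and the right side is at least $\lambda_N(Z_N-Z_N')$. Hence $Z_N'>Z_N$.

(b) Take a bad cycle. Its arcs are of two kinds.

- An *energy arc* $u\to v$ comes from (C1) and has gain one. If $u<v$, it crosses no energy block.
- A *data arc* $u\to v$ belongs to a user $j$ active in $u$ and has gain $m_u(n_j)/m_v(n_j)$. If $v<u$, it crosses no block of $j$.

The gains $\rho_e$ have product greater than one. So there are numbers $s_e>0$ with $s_{e'}<\rho_es_e$ whenever arc $e'$ immediately precedes arc $e$. For each data arc $e=(u\to v)$, move $\varepsilon s_e/m_v(n_j)$ units of its user's data from $u$ to $v$. To first order, this costs $\varepsilon s_e$ in epoch $v$ and saves $\varepsilon\rho_es_e$ in epoch $u$.

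Let $i=N$, or let energy be blocked at $t_i$. If the cycle misses $\{1,\dots,i\}$, then $Z_i$ is unchanged. Otherwise, summing over its vertices in this set gives

$$\sum_{e:\ \mathrm{head}(e)\le i}s_e-\sum_{e:\ \mathrm{tail}(e)\le i}\rho_es_e<0.$$

No energy arc leaves $\{1,\dots,i\}$, so energy arcs contribute a nonnegative amount to the left side. The contribution of the data arcs, which is $dZ_i/d\varepsilon$ at zero, is therefore negative.

No data moves backward across a block of its user, and data is removed only where the rate is positive. Every remaining constraint at $t_i$ is either slack, or is implied by the next one because none of that resource arrives at $t_i$. So a small fixed $\varepsilon$ gives a feasible change that saves energy.

By continuity, the strict decreases, the positive amounts from which data is removed, and the slack constraints persist for nearby feasible schedules. If such a schedule has one more epoch, that epoch is untouched and its constraints remain satisfied. ∎

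### C. Proof of Lemma 3

We use two facts about increasing, concave, piecewise linear functions $\phi,\psi$ that vanish at zero and have positive slopes.

*Comparison.* If $\phi\le\psi$ at the corners of $\phi$, then $\phi\le\psi$ up to the last corner. The inequality holds everywhere if, in addition, the final slope of $\phi$ is at most that of $\psi$.

*Touching.* Suppose $\phi\le\psi$ near a point, with equality at that point. Then $\phi$ has a left slope at least that of $\psi$ there, and a right slope at most that of $\psi$. So its ratio of left to right slope is at least that of $\psi$.

(i) Apply comparison to $f_a$ and $f_b$, using (C2). Since $\lambda_a\ge\lambda_b$, we also have $m_a\le m_b$ at the corners of $m_a$. Both have final slope one, so $m_a\le m_b$ everywhere. Then (4) gives $P_a\le P_b$.

(ii) Equality at $n_j$ follows from (i) and (C3). If $j=w_a$, user $j$ is active in $a$ by definition. Otherwise $f_a\le f_b$ near $n_j$, and touching gives $r_{ja}\ge r_{jb}>0$.

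(iii) Comparison, with (C3) and (C1), gives $f_b\le f_a$. By (i), equality holds on $[0,n_{w_a}]$, and everywhere if the weights are equal. Touching gives $r_{jb}\ge r_{ja}$ for $j\le w_a$. For larger $j$ we have $r_{ja}=0$. ∎

### D. Proof of Lemma 4

Let $W<T^{\rm opt}$ be the last data arrival. Choose $\tau_0>0$ no larger than $T^{\rm opt}-W$ or any inter-arrival time, and let $0<\Delta\le\tau_0/2$. Rates in epochs of length at least $\tau_0/2$ are bounded, and $g_\eta$ is Lipschitz on this range uniformly in $\eta$.

If $\xi_N\ge\tau_0$, shorten the last epoch by $\Delta$ and keep its data. This costs at most $C\Delta$.

If $\xi_N<\tau_0$, then $t_{N-1}>W$, so all data is available at $t_{N-2}$. Remove the final $\Delta$ units of time, and add the data sent there to what remains of epoch $N-1$. By (3), the amount moved is at most $C\Delta^{1/\gamma}$, and so is the extra energy.

In both cases $\Delta=cs^\gamma$ is affordable for small enough $c$. Since $s\le E$, a small $c$ also ensures $\Delta\le\tau_0/2$. ∎

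### E. Proof of Lemma 5

(a) Energy steps involve only epochs $1,\dots,N-1$ and never increase their total energy. A saving $s$ therefore remains as slack in the last two constraints until the closing step. Lemma 4 gives $D_k\ge cs^\gamma$.

(b) Consider an energy step that saves $s$. The midpoint of the schedules before and after it is feasible and cannot use less energy than the minimizer. Hence $\xi_iJ_{\eta_k}(\mathbf r,\mathbf r')\le s/2$ for each epoch $i$ of the pair, and (a) applies.

For the closing step, the midpoint ends at $T_k+D_k/2$. The function $\xi g_{\eta_k}(\mathbf b/\xi)$ is jointly convex in $(\mathbf b,\xi)$. So the midpoint has slack at least $\xi_{N-1}J_{\eta_k}(\mathbf r,\mathbf r')$ in its last two energy constraints. Its last two epochs cannot be changed to end before $T_k$, so Lemma 4 gives the bound.

(c) Any energy left over, or saved on the last pair, would allow the last epoch to be shortened further. ∎

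### F. Proof of Lemma 6

The first bound follows from the positive definite Hessian of $g$. For the second we use the standard argument for smooth convex functions [15].

The function $g_\eta$ is convex on all of $\mathbb R^M$. On bounded sets its gradient has norm at most $C$ and its Hessian has norm at most $C/\eta$. Let $\mathbf z=(\mathbf r+\mathbf r')/2$ and

$$\phi(\mathbf y)=g_\eta(\mathbf y)-g_\eta(\mathbf z)-\nabla g_\eta(\mathbf z)\cdot(\mathbf y-\mathbf z)\ge0.$$

Choose $\Lambda=C/\eta$ so large that it bounds $\|\nabla\phi\|$ at $\mathbf r$ and $\mathbf r'$, and bounds the Hessian within distance one of them. For $\mathbf y\in\{\mathbf r,\mathbf r'\}$,

$$0\le\phi\bigl(\mathbf y-\nabla\phi(\mathbf y)/\Lambda\bigr)\le\phi(\mathbf y)-\frac{\|\nabla\phi(\mathbf y)\|^2}{2\Lambda}.$$

Adding the two inequalities gives

$$2J_\eta(\mathbf r,\mathbf r')=\phi(\mathbf r)+\phi(\mathbf r')\ge\frac{\|\nabla g_\eta(\mathbf r)-\nabla g_\eta(\mathbf r')\|^2}{4\Lambda}.\qquad∎$$
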